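# A Short Proof of a Generalization Bound for Causal Effects of Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization bound of Wang, Lyu, Wu, Wu and Chen for dose-response estimation. It controls the marginal loss of a hypothesis by a re-weighted factual loss, a discretized Integral Probability Metric (IPM) term, and an error $\alpha\delta+O_p(\alpha n^{-1/3})$. Here $n$ is the sample size, $\delta$ is a neighbourhood size, and $\alpha$ limits how fast the covariate distribution changes with the treatment. The original proof passes through the worst counterfactual treatment and therefore has to estimate the largest gap between observed treatments. We show that this step can be removed. The marginal loss is an average, so it suffices to control the average distance to the nearest observed treatment, and by symmetry this distance has expectation at most $2/(n+1)$. The resulting proof takes two short paragraphs and holds simultaneously for all admissible hypotheses and weights. It also improves the sampling error to $O_p(\alpha/n)$, with an explicit constant that does not depend on the treatment density.

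## 1 Introduction

Many decisions concern the amount of an intervention, such as the dose of a drug. The average dose-response function (ADRF) describes how a population would respond to each amount. Estimating it from observational data is difficult because of selection bias: the units that received a given treatment need not resemble the population, so a small loss on those units need not imply a small loss overall.

For binary treatments, the discrepancy can be bounded by an IPM between the treated and control groups [2, 3]. A continuous treatment gives infinitely many groups. Wang et al. [1] showed that it is enough to compare the re-weighted factual group with $n$ of them, one for a neighbourhood of each observed treatment. Their main result [1, Theorem 3], which motivates the ADMIT algorithm, is

$$
\epsilon(f_t)\le \epsilon_w(f_t\mid T=t)+\mathrm{IPM}_{\Delta max}+O_p\!\left(\frac{\alpha}{\sqrt[3]{n}}\right)+\alpha\delta, \tag{1}
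$$

in the notation recalled below. Most of its proof is spent showing that, with high probability, *every* treatment lies close to an observed one.

Inequality (1) only requires that a *random* treatment lie close to an observed one, and this is much easier to show. Add one fresh treatment to the $n$ observed ones. The nearest-neighbour distances of these $n+1$ points of $[0,1]$ sum to at most $2$, and they all have the same expectation. This observation replaces the entire analysis of the largest gap.

This paper makes three contributions: (1) a short, self-contained proof of inequality (1), under the assumptions used in [1]; (2) from the same proof, a non-asymptotic sampling error of order $\alpha/n$, valid also for hypotheses and weights learned from the sample; (3) an example showing that this order is the best possible for a bound that is uniform in the distribution and the neighbourhood size.

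## 2 Related Work

Bounding a counterfactual loss by a factual loss plus an IPM is due to Shalit et al. [2], and Johansson et al. [3] develop the re-weighted version. Wang et al. [1] carry it to continuous treatments. The smoothness assumption, the discretized IPM term and inequality (1) are theirs, and their proof is the only earlier proof of (1) that we know of. Bellot et al. [4] and Kazemi and Ester [5] bound the counterfactual error through the dependence between representation and treatment, measured by an IPM and by a Kullback–Leibler divergence, respectively. Sengupta and Imai [6] discretize the treatment on a fixed grid to construct balancing weights. These three works analyse different quantities from the discretized term in (1).

Our two tools are classical. The symmetry argument for nearest-neighbour distances comes from nonparametric regression; see Biau et al. [7] and Biau and Devroye [8, Chapter 2]. Approximating the integral of a Lipschitz function through its values at the nearest sample points is standard in quantization, covariate shift and numerical integration; see, for example, [9, 10]. Our contribution is to observe that these tools suffice for (1). Appendix A compares the resulting proof with the original.

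## 3 Problem Formulation

We use the setting of [1]. A unit has covariates $X\in\mathcal X$, a treatment $T\in[0,1]$ with law $P$, and potential outcomes $Y^t$ for $t\in[0,1]$, of which only $Y^T$ is observed. The data are $n\ge1$ i.i.d. units with treatments $t_1,\dots,t_n$. The symbols $X,T,Y^t$ refer to a unit independent of the data. Put

$$
\mu(t,x)=\mathbb E[Y^t\mid X=x],\qquad \mu(t)=\mathbb E[\mu(t,X)].
$$

The function $\mu(t)$ is the ADRF. The standing assumptions of [1] are as follows.

**Assumption 1.** *(Unconfoundedness) The family $(Y^t)_{t\in[0,1]}$ is independent of $T$ given $X$.*

**Assumption 2.** *(Overlap) The conditional density of $T$ given $X=x$ is at least some $c>0$, for all treatments and all $x$.*

Assumption 1 makes the factual loss observable, but is not needed for any inequality below.

Write $p_s$ for the law of $X$ given $T=s$. For $0<\delta<1$, write $p_{\Delta s}$ for the law of $X$ given $T\in[s,s+\delta]$. We use Assumption 2 only to ensure that, almost surely, all the intervals $[t_i,t_i+\delta]$ have positive probability, so that $p_{\Delta t_i}$ is defined.

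## 4 Theoretical Analyses

We first recall how the marginal loss controls the ADRF error. We then bound the marginal loss and examine the order of the sampling error. Complete proofs are in Appendix B.

### 4.1 Error of estimating the ADRF

For a loss $L\ge0$ and a hypothesis $f_t$ for $\mu(t,\cdot)$, the per-unit expected loss and the *marginal loss* are

$$
l_{f_t}(x)=\mathbb E[L(Y^t,f_t(X))\mid X=x],\qquad \epsilon(f_t)=\mathbb E[l_{f_t}(X)].
$$

The ADRF is estimated by $\hat\mu(t)=\mathbb E[f_t(X)]$, with error $\mathrm{EMSE}(\mu,\hat\mu)=\int(\hat\mu(t)-\mu(t))^2\,dP(t)$. Whenever we integrate over $t$, the integrands are assumed measurable.

**Proposition 1** ([1, Theorem 1]). *Let $L$ be the squared loss, let each $Y^t$ be square integrable, and put $\sigma_{min}=\inf_t\mathbb E[(Y^t-\mu(t,X))^2]$. Then*

$$
\mathrm{EMSE}(\mu,\hat\mu)\le\int\epsilon(f_t)\,dP(t)-\sigma_{min}.
$$

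This proposition explains the interest in the marginal loss. The proof of the main bound does not use it.

### 4.2 Generalization bound of the marginal loss

For a weight function $w\ge0$, let $p_t^w$ be the measure $w\,dp_t$. The *re-weighted factual loss* is

$$
\epsilon_w(f_t\mid T=t)=\int l_{f_t}\,dp_t^w .
$$

Fix a family $\mathcal G$ of real functions on $\mathcal X$, integrable with respect to the measures being compared, and define

$$
\mathrm{IPM}_{\mathcal G}(p,q)=\sup_{g\in\mathcal G}\left|\int g\,dp-\int g\,dq\right|,\qquad
\mathrm{IPM}_{\Delta max}=\max_{1\le i\le n}\mathrm{IPM}_{\mathcal G}(p_{\Delta t_i},p_t^w).
$$

**Assumption 3.** *(Smooth shift) For some constant $\alpha$ and all $s,u\in[0,1]$,*

$$
\mathrm{IPM}_{\mathcal G}(p_s,p_u)\le\alpha|s-u|.
$$

Call $f_t$ *admissible* if $l_{f_t}\in\mathcal G$. This is the condition on the per-unit expected loss in [1, Lemma 1], in the form used in its proof, and [1, Theorem 3] inherits it. It cannot be omitted: with $\mathcal G=\{0\}$, $\alpha=0$ and $w=1$, inequality (1) would say that the marginal loss never exceeds the factual loss.

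Our sampling error is the mean distance to the nearest observed treatment,

$$
R_n=\int\min_{1\le i\le n}|s-t_i|\,dP(s).
$$

**Theorem 1.** *Let Assumptions 2 and 3 hold. Almost surely, for all $t\in[0,1]$, all admissible $f_t$, all weights $w$ and all $0<\delta<1$,*

$$
\epsilon(f_t)\le\epsilon_w(f_t\mid T=t)+\mathrm{IPM}_{\Delta max}+\alpha R_n+\alpha\delta. \tag{2}
$$

*Moreover, $\mathbb E[R_n]\le 2/(n+1)$. Hence, for every $0<\xi<1$, with probability at least $1-\xi$,*

$$
\alpha R_n\le\frac{2\alpha}{\xi(n+1)}. \tag{3}
$$

By (3), the term $\alpha R_n$ is $O_p(\alpha/n)$, so Theorem 1 contains inequality (1) with every other term unchanged. Since $R_n$ depends only on $P$ and $t_1,\dots,t_n$, one event serves all choices of $t$, $f_t$, $w$ and $\delta$. They may therefore be chosen after seeing the data, and (2) may be integrated over $t$.

**Corollary 1.** *In the setting of Proposition 1 and Theorem 1, with probability at least $1-\xi$, all families of admissible hypotheses, all weights and all $0<\delta<1$ satisfy*

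$$
\mathrm{EMSE}(\mu,\hat\mu)\le\int\big[\epsilon_w(f_t\mid T=t)+\mathrm{IPM}_{\Delta max}\big]\,dP(t)+\frac{2\alpha}{\xi(n+1)}+\alpha\delta-\sigma_{min},
$$

*where $w$ and $\mathrm{IPM}_{\Delta max}$ may vary with $t$.*

As in [1, Theorem 3], the losses and IPMs here are population quantities. Estimating them from data is a separate step.

### 4.3 Order of the sampling error

**Proposition 2.** *For every $n\ge1$, there are a model satisfying Assumptions 1–3 with $\alpha=1/3$, an admissible hypothesis $f_0$, a weight $w$ and a size $\delta$ such that, with probability at least $1/e$,*

$$
\epsilon(f_0)\ge\epsilon_w(f_0\mid T=0)+\mathrm{IPM}_{\Delta max}+\frac{\alpha}{4(n+1)}+\alpha\delta .
$$

Thus no sampling error of smaller order than $\alpha/n$ holds uniformly over models and neighbourhood sizes. The example depends on $n$, so it does not exclude faster decay for a fixed model and a fixed $\delta$.

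## 5 Conclusion

The generalization bound of [1] follows from a Lipschitz estimate for one real function and a symmetry argument for $n+1$ points in an interval. Averaging over counterfactual treatments, where the original proof takes a maximum, removes the need to study the largest gap in the sample. It also reduces the sampling error from order $n^{-1/3}$ to order $n^{-1}$ and makes it independent of the treatment density.

## References

[1] X. Wang, S. Lyu, X. Wu, T. Wu and H. Chen. Generalization bounds for estimating causal effects of continuous treatments. *NeurIPS*, 2022.

[2] U. Shalit, F. D. Johansson and D. Sontag. Estimating individual treatment effect: generalization bounds and algorithms. *ICML*, 2017.

[3] F. D. Johansson, U. Shalit, N. Kallus and D. Sontag. Generalization bounds and representation learning for estimation of potential outcomes and causal effects. *Journal of Machine Learning Research*, 23, 2022.

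[4] A. Bellot, A. Dhir and G. Prando. Generalization bounds and algorithms for estimating conditional average treatment effect of dosage. arXiv:2205.14692, 2022.

[5] A. Kazemi and M. Ester. Adversarially balanced representation for continuous treatment effect estimation. *AAAI*, 2024.

[6] S. Sengupta and K. Imai. Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186, 2026.

[7] G. Biau, F. Cérou and A. Guyader. On the rate of convergence of the bagged nearest neighbor estimate. *Journal of Machine Learning Research*, 11:687–712, 2010.

[8] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

[9] J. Reygner and A. Touboul. Reweighting samples under covariate shift using a Wasserstein distance criterion. arXiv:2010.09267, 2020.

[10] R. Leluc, F. Portier, J. Segers and A. Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151, 2023.

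[11] L. Holst. On the lengths of the pieces of a stick broken at random. *Journal of Applied Probability*, 17, 1980.

## A Expanded Related Work

The proof in [1] has three stages.

1. Lemma 1 and Theorem 2 bound the marginal loss using $\max_{s\in[0,1]}\mathrm{IPM}_{\mathcal G}(p_s,p_t^w)$.
2. Lemma 2 replaces this maximum by one over the observed treatments, at the cost of the largest gap between them. To bound the gap, it partitions $[0,1]$ into $m$ cells of equal probability and estimates the chance of an empty cell through a ratio of binomial coefficients. It then converts probabilities to lengths using the ratio of the largest to the smallest value of the treatment density, takes $m\approx n^{1/3}$, and makes an asymptotic estimate.
3. Lemma 3 passes from observed treatments to their neighbourhoods.

Step 1 of our proof keeps the elementary ideas of the first and third stages, applied directly to the single function $l_{f_t}$. The second stage carries the difficulty of the original proof, and it disappears. We use no partition, occupancy estimate, density ratio, tuning parameter or limit. In particular, we neither use nor reprove the intermediate bound of [1, Lemma 2].

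The second stage could also be shortened by a union bound over cells. That argument would still need a partition, a lower bound on the density and a choice of mesh. Nor could a bound through the largest gap reach order $1/n$, since that gap has order $(\log n)/n$ even for uniform treatments [11].

## B Proofs

### B.1 The main bound

**Theorem 1 (restated).** *Under Assumptions 2 and 3, almost surely, inequality (2) holds for all $t$, all admissible $f_t$, all $w$ and all $\delta$. Moreover, $\mathbb E[R_n]\le2/(n+1)$, and (3) holds with probability at least $1-\xi$.*

*Proof.* **Step 1: inequality (2).** Fix the sample and $t,f_t,w,\delta$, and put $h(s)=\int l_{f_t}\,dp_s$. Since $l_{f_t}\in\mathcal G$, Assumption 3 makes $h$ an $\alpha$-Lipschitz function. By the tower property, $\int l_{f_t}\,dp_{\Delta t_i}$ is the $P$-average of $h$ over $[t_i,t_i+\delta]$. Every point of this interval is within $|s-t_i|+\delta$ of $s$. Hence, for all $s\in[0,1]$ and all $i$,

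$$
h(s)-\alpha\big(|s-t_i|+\delta\big)\;\le\;\int l_{f_t}\,dp_{\Delta t_i}\;\le\;\epsilon_w(f_t\mid T=t)+\mathrm{IPM}_{\Delta max},
$$

where the second inequality holds by the definition of the IPM. Take $t_i$ nearest to $s$ and integrate with respect to $P$. Since $\int h\,dP=\epsilon(f_t)$, this gives (2).

**Step 2: the mean of $R_n$.** Draw $t_0\sim P$ independently of the sample. For $0\le j\le n$, let $d_j$ be the distance from $t_j$ to the nearest of the other $n$ points. Then $\mathbb E[R_n]=\mathbb E[d_0]$. When the $n+1$ points are sorted, the $n$ gaps between consecutive points have total length at most $1$. Each $d_j$ is the length of a gap with endpoint $t_j$, and each gap has two endpoints, so $d_0+\dots+d_n\le2$. The points are i.i.d., so all the $d_j$ have the same mean, and

$$
\mathbb E[R_n]=\frac{\mathbb E[d_0+\dots+d_n]}{n+1}\le\frac2{n+1}.
$$

Markov's inequality gives (3). $\square$

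### B.2 The ADRF error

*Proof of Proposition 1.* The residual $Y^t-\mu(t,X)$ has mean zero given $X$. Expanding the square and applying Jensen's inequality,

$$
\epsilon(f_t)=\mathbb E[(Y^t-\mu(t,X))^2]+\mathbb E[(f_t(X)-\mu(t,X))^2]\ge\sigma_{min}+(\hat\mu(t)-\mu(t))^2 .
$$

Integrate over $t$ with respect to $P$. $\square$

*Proof of Corollary 1.* Substitute (2) into Proposition 1. The variable $R_n$ does not depend on $t$, so the claim holds on the event (3). $\square$

### B.3 The lower bound

*Proof of Proposition 2.* Put $q=1/(n+1)$ and $\delta=q/12$. Let

$$
P=(1-q)\,\mathrm{Unif}[0,\delta]+q\,\mathrm{Unif}[0,1],\qquad p_s=\mathrm{Bernoulli}\Big(\frac{1+s}{3}\Big),\qquad Y^t=X\ \text{ for all }t.
$$

Take the squared loss, $f_0=0$, $w=1$ and $\mathcal G=\{x\mapsto x\}$. Then $l_{f_0}(x)=x$ on $\{0,1\}$, so $f_0$ is admissible.

Assumption 1 holds because every $Y^t$ is a function of $X$. Assumption 2 holds with $c=q/3$ by Bayes' rule, because $P$ has density at least $q$ and each value of $X$ has conditional probability at least $1/3$. Assumption 3 holds with $\alpha=1/3$, because $\mathrm{IPM}_{\mathcal G}(p_s,p_u)=|s-u|/3$.

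At $t=0$ we have

$$
\epsilon(f_0)-\epsilon_w(f_0\mid T=0)=\alpha\,\mathbb E[T]\ge\frac{\alpha q}{2}.
$$

With probability at least $(1-q)^n=(1+1/n)^{-n}\ge1/e$, all observed treatments lie in $[0,\delta]$. On this event every neighbourhood lies in $[0,2\delta]$, so $\mathrm{IPM}_{\Delta max}\le2\alpha\delta$. Therefore

$$
\epsilon(f_0)-\epsilon_w(f_0\mid T=0)-\mathrm{IPM}_{\Delta max}-\alpha\delta\;\ge\;\alpha\Big(\frac q2-3\delta\Big)=\frac{\alpha}{4(n+1)}.\qquad\square
$$
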